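\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Combinatorial rigidity of pinned subspace-incidence systems:\\ a rank formula with an asymptotically sharp girth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{pinned subspace-incidence system} asks for vectors in $\R^d$, one for each vertex of a hypergraph, such that the span of each hyperedge contains a prescribed subspace. Sitharam, Tarifi and Wang stated a counting characterization of the generically minimally rigid systems. We show that it fails in every dimension $d\ge4$, and that short cycles are the only obstruction. Suppose that all non-singleton hyperedges have at least $s$ vertices, and put $h=(d-2)/(s-1)$. If the girth is at least $2h+C(\sqrt{h\ln d}+\ln d)$, where $C$ is an absolute constant, then the generic rank of the rigidity matrix equals the value of a maximum flow. This characterizes rigidity, independence and minimal rigidity, for hyperedges of all sizes and pinning subspaces of all dimensions. There are counterexamples of girth $2\lfloor h\rfloor$, so the threshold is asymptotically sharp when $s=o(d/\ln d)$. We apply the result to local and global uniqueness in dictionary learning.
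\end{abstract}

\section{Introduction}

In a \emph{pinned subspace-incidence system} $(H,Q)$, each hyperedge $e$ of a hypergraph $H$ comes with a fixed subspace $Q_e$ of $\R^d$. The vertices are to be placed so that those of $e$ span a subspace containing $Q_e$. In dictionary learning, the vertices are dictionary vectors, the hyperedges are supports, and $Q_e$ is spanned by the data with support $e$. Rigidity then means that the data determine the dictionary locally.

These systems were introduced by Sitharam, Tarifi and Wang \cite{STW14,WS,STW}. The main theorem of \cite{STW} states that, for pins in general position, generic minimal rigidity is equivalent to a sparsity count together with a labeled decomposition into map-graphs. Its proof of sufficiency asserts that the terms of a Laplace expansion do not cancel. They can cancel, as Proposition~\ref{prop:sharp} shows. This leaves the question of when counting does decide rigidity.

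Two results on other models are related. When every $Q_e$ is a line, the rigidity matrix at a fixed placement is a generic partitioned matrix, and Iwata and Murota \cite{IM} gave a rank formula for such matrices with $2\times2$ blocks. For bar-joint frameworks, Peled \cite{Peled} showed that regular graphs of essentially high girth attain the counting bound asymptotically.

\section{Contributions}

\begin{itemize}
\item We give an exact formula for the generic rank when $H$ has no short cycles (Theorem~\ref{thm:main}). It covers underconstrained and overconstrained systems as well as minimally rigid ones, and it is evaluated by one maximum flow computation. The required girth does not depend on the number of vertices or on their degrees.
\item We construct flexible systems that satisfy all the conditions of \cite{STW} (Proposition~\ref{prop:sharp}). They show that the leading term of our girth bound, including its constant, is optimal when $s=o(d/\ln d)$.
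\item We deduce a rank estimate for arbitrary hypergraphs and a counting condition for global uniqueness (Section~\ref{sec:app}).
\end{itemize}

Several tools are borrowed. Letting points collide along chosen directions goes back to Whiteley \cite{Whiteley} and Tay \cite{Tay}, and the use of generic vectors in flats to Lov\'asz \cite{Lovasz}. We also use theorems of Haxell \cite{Haxell} and of Alon, Hoory and Linial \cite{AHL}, and the stress argument of Connelly \cite{Connelly}.

\section{Preliminaries}

Throughout, $d\ge3$. A \emph{weighted hypergraph} $H=(V,E,m)$ has integer weights with $1\le m_e\le|e|<d$. We put $c_e=d-|e|$. The \emph{incidence graph} $I(H)$ joins $e\in E$ to each $v\in e$. The \emph{girth} of $H$ is half the girth of $I(H)$. We write $\langle\cdot\rangle$ for linear span.

\begin{definition}
A \emph{framework} on $H$ consists of vectors $p_v\in\R^d$ for $v\in V$ and $\theta_{ev}\in\R^{m_e}$ for $v\in e$. Its \emph{pins} are
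\[
x_{e,l}=\sum_{v\in e}(\theta_{ev})_l\,p_v\qquad(1\le l\le m_e),
\]
and $Q_e$ is the span of the pins of $e$. The framework is \emph{generic} if the coordinates of $(p,\theta)$ are algebraically independent over $\mathbb Q$. A \emph{realization} is a placement $p'$ of $V$ in $\mathbb P^{d-1}(\R)$ with $Q_e\subseteq\langle p'(e)\rangle$ for all $e$. The framework is \emph{rigid} if $p$ is an isolated realization, and \emph{globally rigid} if it is the only one.
\end{definition}

In a rooted tree, the \emph{top} of a subtree is its node nearest to the root. Subtrees are always rooted at their tops.

\section{Algebraic Representation and Linearization}

The \emph{rigidity matrix} of a generic framework is the matrix of
\[
M:\ \bigoplus_{v}\R^d/\langle p_v\rangle\longrightarrow\bigoplus_e\bigl(\R^d/\langle p(e)\rangle\bigr)\otimes\R^{m_e},
\qquad (Mu)_e=\sum_{v\in e}u_v\otimes\theta_{ev}.
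\]
It has $d-1$ columns for each vertex and $m_ec_e$ rows for each hyperedge. Denote its rank by $\rho(H)$. The following lemma is the usual argument of Asimow and Roth \cite{AR}.

\begin{lemma}
Near a generic framework, the realizations form a manifold of dimension $(d-1)|V|-\rho(H)$.
\end{lemma}
\begin{proof}
Let $F$ send $(p,\theta)$ to the list of pins. Near a generic point, $dF$ has constant rank. A variation $u$ of $p$ extends to an element of $\ker dF$ exactly when $Mu=0$, and the extension is unique. So the fiber of $F$ has local dimension $|V|+\dim\ker M$. On this fiber $p$ determines $\theta$, and rescaling the $p_v$ accounts for $|V|$ dimensions.
\end{proof}

Accordingly, we call $H$ \emph{rigid} if $\rho(H)=(d-1)|V|$, \emph{independent} if $\rho(H)=\sum_em_ec_e$, and \emph{minimally rigid} if both hold.

\section{Combinatorial Rigidity Characterization}

\subsection{Required Properties of Flows and Graphs}

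The proof modifies both the hypergraph and the subspaces, so we need a more general object.

\begin{definition}
A \emph{network} $K$ is a bipartite graph whose nodes are called \emph{joints} and \emph{blocks} and whose edges are called \emph{arcs}. Each node $x$ carries a proper nonzero subspace $L_x\subset\R^d$ of codimension $c_x$. We require $L_v\subseteq L_i$ whenever a joint $v$ is adjacent to a block $i$. Each block has a weight $m_i\ge1$. The \emph{rank} $\rho(K)$ is the rank, for generic $\theta$, of
\[
\bigoplus_v\R^d/L_v\longrightarrow\bigoplus_i(\R^d/L_i)\otimes\R^{m_i},\qquad
u\longmapsto\Bigl(\sum_{v\sim i}u_v\otimes\theta_{iv}\Bigr)_i .
\]
A \emph{flow} assigns integers $0\le k_{iv}\le c_i$ to the arcs. Its \emph{load} $k(x)$ at a node is the sum over the incident arcs, and we require $k(v)\le c_v$ and $k(i)\le m_ic_i$. Its \emph{value} is $|k|=\sum k_{iv}$. The pair $(K,k)$ is \emph{deficient} if $\rho(K)<|k|$.
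\end{definition}

A node is \emph{full} if its load attains its bound. An arc is \emph{saturated} if $k_{iv}=c_i$, and \emph{free} if $0<k_{iv}<c_i$.

Our subspaces will depend rationally on vector variables, and ranks are taken at generic values. Specializing the variables or passing to a limit cannot increase the rank, provided the subspaces keep their dimensions. Rank and value are additive over components, so a deficient pair has a deficient component.

The graph $I(H)$, with the subspaces $\langle p_v\rangle$ and $\langle p(e)\rangle$, is a network of rank $\rho(H)$. By the max-flow min-cut theorem, its maximum flow value is
\[
f(H)=\min_{U\subseteq V}\Bigl((d-1)|V\setminus U|+\sum_{e\in E}c_e\min\{m_e,|e\cap U|\}\Bigr).
\]
The rows of $e$, restricted to the columns of $U$, have rank at most $c_e\min\{m_e,|e\cap U|\}$. Hence $\rho(H)\le f(H)$ for every $H$.

We can \emph{split} a network at any arc $iv$ that is not free. If $k_{iv}=0$, delete the arc. If it is saturated, detach it from $i$, attach it to a new block of weight one with subspace $L_i$, and lower $m_i$ by one. We call the new block a \emph{stub}. Blocks of weight zero are discarded. Splitting keeps the flow and its value. It does not increase the rank, because it specializes $\theta$. In the first case set $\theta_{iv}=0$. In the second, let $\theta_{iv}$ be the last unit vector and give the other $\theta_{iw}$ last coordinate zero. Thus splitting preserves deficiency.

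We use the following elementary fact, and its analogue for rows. Appending $t$ generic columns from a subspace $W$ to a matrix $B$ gives rank
\begin{equation}\label{eq:generic}
\min\{\operatorname{rank}B+t,\ \dim(\operatorname{im}B+W)\}.
\end{equation}

\begin{lemma}\label{lem:label}
Let $K$ be a network that is a tree. Suppose each $L_x$ is spanned by a set $\Lambda_x$ of vector variables, with $\Lambda_v\subseteq\Lambda_i$ on each arc. Suppose also that, for each variable, the nodes $x$ whose $\Lambda_x$ contains it form a subtree. Then no flow on $K$ is deficient.
\end{lemma}
\begin{proof}
Working down from a root, we give each variable a color in $\{1,\dots,d\}$, and each arc $iv$ a set of $k_{iv}$ colors. First color the variables of the root distinctly.

At a joint $v$, give the child arcs disjoint sets that avoid the colors of $\Lambda_v$ and of the parent arc. This is possible because $k(v)\le c_v$.

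At a block $i$ with parent $v$, the variables of $\Lambda_i$ already colored are exactly those of $\Lambda_v$. Give the others distinct colors, avoiding those of $\Lambda_v$ and of the arc $iv$. This is possible because $k_{iv}\le c_i$. Now list the $c_i$ colors absent from $\Lambda_i$ cyclically, beginning with those of the parent arc if there is one. Give each child arc $iw$ the next $k_{iw}$ colors. Each color is then on at most $m_i$ arcs at $i$.

Specialize each variable to the unit vector of its color. The subspaces keep their dimensions, and the matrix becomes a direct sum over the colors. The arcs of one color meet each joint at most once and each block $i$ at most $m_i$ times. Taking distinct unit vectors at each block for their $\theta_{iv}$, and zero for the rest, shows that this summand has generic rank at least the number of these arcs. Summing over the colors gives $\rho(K)\ge|k|$.
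\end{proof}

\begin{lemma}\label{lem:cut}
In a network with a flow, let $S$ be a rooted tree of free arcs with degrees less than $d$. Mark the nodes of $S$ that are not full. The flow can be changed on $S$, keeping its value, so that each component of the remaining free arcs of $S$ has at most $4d^3$ marked nodes and at most $4d^3$ arcs of $S$ leading down out of it.
\end{lemma}
\begin{proof}
While some block is not full and the two arcs above it are both free, raise the flow on the nearer arc by one and lower it on the farther arc by one. Joint loads do not change. Each arc $a$ changes in one direction only, so it changes $\delta(a)<d$ times.

Let $P$ be a resulting component of free arcs, and let $x$ have depth at least two in $P$. Subtract the sum of $\delta$ on the child arcs of $x$ from $\delta$ on its parent arc. For a joint the result is zero. A block is now full, so for it the result is its initial unused capacity. Also $\delta\ge1$ on each arc leaving $P$. Sum these identities over the part of $P$ at or below a node of depth two. This part then has fewer than $d$ marked blocks and outgoing downward arcs in total. Including depths zero and one, $P$ has at most $d^3+d^2+d\le2d^3$ of them.

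Now repeat the procedure inside each $P$, with joints and blocks exchanged.
\end{proof}

We also need two published results.

\begin{theorem}[Haxell \cite{Haxell}]\label{thm:haxell}
If the vertices of a graph of maximum degree at most $\Delta$ are partitioned into sets of size at least $2\Delta$, then some independent set has one vertex in each of these sets.
\end{theorem}

\begin{theorem}[Alon, Hoory and Linial \cite{AHL}]\label{thm:moore}
A graph of average degree $\bar\delta\ge2$ and girth at least $2g$ has at least $(\bar\delta-1)^{g-1}$ vertices.
\end{theorem}

\subsection{Characterizing Rigidity}

\begin{theorem}[main theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. For $2\le s<d$, put
\[
h=\frac{d-2}{s-1},\qquad g_0=2h+C\bigl(\sqrt{h\ln d}+\ln d\bigr).
\]
Let $H$ be a weighted hypergraph of girth at least $g_0$ in which every hyperedge has size $1$ or size at least $s$. Then $\rho(H)=f(H)$. In particular:
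\begin{enumerate}
\item[(1)] $H$ is rigid if and only if, for all $U\subseteq V$,
\[\textstyle\sum_ec_e\min\{m_e,|e\cap U|\}\ge(d-1)|U|.\]
\item[(2)] $H$ is independent if and only if, for all $U\subseteq V$,
\[\textstyle\sum_ec_e\max\{0,m_e-|e\setminus U|\}\le(d-1)|U|.\]
\item[(3)] $H$ is minimally rigid if and only if $\sum_em_ec_e=(d-1)|V|$ and either of these conditions holds.
\end{enumerate}
\end{theorem}

The choice $s=2$ places no restriction on sizes, and gives $g_0=(2+o(1))d$. For unit weights, (3) is the $(d-1,0)$-tightness count of \cite{STW}.

The proof has four steps. A maximum flow first reduces the problem to a tree. Distant blocks of this tree may still depend on the same vectors, which is the main difficulty. Second, a sparse set of collisions cuts the tree into pieces whose size is bounded independently of $H$. Third, we turn unshared vectors into spare capacity, and find that each branch of a minimal counterexample has at most $h$ blocks with unshared vectors. Finally, this forces a short cycle.

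Put $R=R_0+\lceil\sqrt{h/\ln d}\,\rceil$ and $g=\lceil g_0\rceil$. Here $R_0\ge100$ is a large absolute constant and $C$ is chosen after it, in particular so that $g\ge R$. Constants in $O(\cdot)$ are absolute and do not depend on $R_0$ or $C$. We assume $\rho(H)<f(H)$ and derive a contradiction.

\subsubsection{Reduction to a tree}

Take a maximum flow on $I(H)$. We may assume that the arc of each singleton hyperedge is saturated, since it can replace all other flow at its vertex. If the free arcs contain a cycle, alternately raise and lower the flow around it until some arc is no longer free. So we may assume that the free arcs form a forest.

Split at all other arcs and take a deficient component $T$. It consists of a tree $T^\circ$ of free arcs, together with stubs, and all its degrees are less than $d$. A joint with one singleton stub is not deficient, so all blocks of $T$ come from hyperedges of size at least $s$. Root $T$ at a joint.

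The natural map $\phi:T\to I(H)$ is injective on arcs and on joints, and we identify joints with vertices. It sends paths to non-backtracking walks. We use repeatedly that two such walks in $I(H)$ coincide if they have the same ends and total length less than $2g$. The subspace of a block $i$ is still spanned by \emph{all} the vertices of $\phi(i)$.

\subsubsection{Reduction to a tree of bounded size}

Put $\Delta=d^{R+2}$. Repeatedly remove from $T^\circ$ a lowest node that has at least $2d\Delta$ descendants (counting itself), together with these descendants. This partitions $T^\circ$ into subtrees, called \emph{parts}, of at most $2d^2\Delta$ nodes. Each part other than the one containing the root has at least $2\Delta$ joints. Call such a part \emph{tight} if its nodes and their neighbors in $T^\circ$ are all full.

The graph $\phi(T)$ has degrees less than $d$. By Theorem~\ref{thm:haxell} we can choose a joint in each tight part so that the chosen joints, called \emph{centers}, have pairwise distance at least $R+2$ in $\phi(T)$.

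For a center $v$, let $E_v$ be its set of neighbors in $\phi(T)$, and let $E_v'\subseteq E_v$ consist of those that are leaves of $\phi(T)$. A full block of $T^\circ$ has at least two arcs. So the members of $E_v'$ come from stubs. Since the parent arc of $v$ has positive flow,
\begin{equation}\label{eq:stubs}
\textstyle\sum_{e\in E_v'}c_e\le d-2 .
\end{equation}
A node $x$ of $T$ is \emph{special for $v$} if $\phi(x)\in\{v\}\cup E_v$. By the spacing of the centers and the girth,
\begin{equation}\label{eq:gap}
\text{two special nodes have distance at most $2$ or at least $R$ in $T$.}
\end{equation}

For each $e\in E_v\setminus E_v'$, choose a neighbor $w_e\ne v$ of $e$ in $\phi(T)$. The center $v$ and these $w_e$ form a \emph{class}, with \emph{representative} $v$. Every remaining vertex of $H$ is a class by itself. Take one vector variable for each class, and write $z_a$ for the variable of the class of $a$. By the girth, the only way for two vertices of a hyperedge $e$ to share a class is to be $v$ and $w_e$. Likewise, among the vertices of the hyperedges in $E_v$, only the class of $v$ occurs more than once.

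By \eqref{eq:stubs}, $\bigcap_{e\in E_v'}\langle z_a:a\in e\rangle$ is a generic subspace through $z_v$ of dimension at least two. (An empty intersection is $\R^d$.) Let $y_v$ be a generic vector in it, say the orthogonal projection of a new variable. Regarding a vertex as a one-element set, define
\begin{equation}\label{eq:spaces}
L_x=\begin{cases}
\langle z_a:a\in\phi(x)\rangle+\langle y_v\rangle&\text{if $x$ is special for $v$,}\\
\langle z_a:a\in\phi(x)\rangle&\text{if $x$ is not special.}
\end{cases}
\end{equation}
All dimensions are as before, except that each center now has $c_v=d-2$.

\begin{lemma}\label{lem:bounded}
Some subtree $K_0$ of $T$ with $d^{O(R)}$ nodes, with the subspaces \eqref{eq:spaces} and possibly smaller weights, carries a deficient flow.
\end{lemma}
\begin{proof}
Set $p_a=z_a$, except that $p_{w_e}=z_v+\tau y_v$ for each center $v$ and each $e\in E_v\setminus E_v'$. When $e$ is the hyperedge of the parent $i$ of $v$, use $y_v+\varepsilon\eta_v$ in place of $y_v$, where $\eta_v$ is a new variable. Let $\tau\to0$.

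Now $y_v$ lies in the subspace of every neighbor of $v$ except $i$, whose subspace contains $y_v+\varepsilon\eta_v$. So the column $u_v=y_v$ equals $-\varepsilon\,\eta_v\otimes\theta_{iv}$ in the rows of $i$ and is zero elsewhere. Divide it by $-\varepsilon$ and let $\varepsilon\to0$. We obtain the matrix of $T$ with the subspaces \eqref{eq:spaces}, together with one generic column from $(\R^d/L_i)\otimes\theta_{iv}$ for each center $v$. Its rank is less than $|k|$.

Apply \eqref{eq:generic} to the extra columns in turn. At each center there are two cases.
\begin{itemize}
\item The column contributes one to the rank. Discard it and lower $k_{iv}$ by one. Then $i$ is not full.
\item The column can be replaced by all of $(\R^d/L_i)\otimes\theta_{iv}$ without changing the rank. Use these columns to clear the entries of $v$ in the rows of $i$. This replaces $v$ by two copies: an upper one with only the parent arc, and a lower one with the other arcs. The upper copy is not full, since $k_{iv}<c_i\le d-2$.
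\end{itemize}
In both cases the loads respect the new bound $d-2$, so we obtain a deficient pair. Mark its nodes that are not full. Every part except the root's has a node at distance at most one in $T^\circ$ from a marked node.

Apply Lemma~\ref{lem:cut} to each component of free arcs, split at the arcs that are no longer free, and take a deficient component $K_0$. It is a subtree of $T$, consisting of a tree $P$ of free arcs together with stubs.

Let $W$ consist of the top of $P$, its marked nodes, and its nodes with a child arc cut by Lemma~\ref{lem:cut}. Then $|W|\le8d^3+1$, and $W$ contains every node of $P$ with a $T^\circ$-neighbor outside $P$. Consider a part that meets $P$ and does not contain the root. Either it meets $W$, or it lies in $P$ with all its neighbors and so is adjacent to a marked node of $P$. Hence at most $1+d|W|$ parts meet $P$, and $|K_0|\le d|P|\le d^{O(R)}$.
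\end{proof}

\subsubsection{A minimal counterexample}

A non-special node $x$ \emph{uses} the variables $z_a$ with $a\in\phi(x)$. A node special for $v$ \emph{uses} all $z_a$ with $a$ in a hyperedge of $E_v$. Thus $L_x$ depends on no other $z_a$.

Let $K$ be a subtree of $K_0$ with positive weights. Call a block $i$ of weight one \emph{private} in $K$ if the following holds for each $a\in\phi(i)$: every node of $K$ that uses $z_a$ is non-special, and is either $i$, or a joint $a$ adjacent to $i$, or a neighbor of such a joint. A private block remains private in any smaller subtree containing it.

To \emph{release} a set of private blocks, identify all the variables of each one. A released block then has $c_i=d-1$. No other node has two of its variables identified, since a chain of released blocks identifying them would close a cycle in $K$. For the same reason, released blocks outside a subtree identify no two variables used in that subtree. So releasing commutes with passing to subtrees, up to the names of the variables.

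A \emph{state} consists of such a weighted subtree $K$, a set of released private blocks, and a flow $k$ on the resulting network, subject to the following condition. Put $\chi(i)=k(i)-m_i(d-|\phi(i)|)$ for each block $i$. For every joint $v$ with a parent $j$ in $K$, and every subtree $S$ of $K$ with top $v$, we require
\begin{equation}\label{eq:inv}
k_{jv}+\sum_{\text{blocks }i\in S}\chi(i)\le d-1 .
\end{equation}
Lemma~\ref{lem:bounded} gives a deficient state with nothing released, because then $\chi\le0$. Choose a deficient state with the fewest nodes; subject to that, with the least total weight; then with the most released blocks; and then with the least total flow from blocks to their children. Call a block \emph{deep} if it has a grandparent in $K$.

\begin{lemma}\label{lem:min}
This state has the following properties.
\begin{enumerate}
\item[(a)] Every arc has positive flow, and a block with a saturated arc is a leaf of weight one.
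\item[(b)] Every deep block is full.
\item[(c)] Every deep block of weight at least two has at least two children, and each of its children has a child.
\item[(d)] Every private block is released.
\item[(e)] At most $h$ private blocks lie below any joint that has a parent.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise split at the offending arc. Each component is a subtree of $K$ with fewer nodes or smaller total weight. A new stub is a leaf with $\chi=0$, and the other values of $\chi$ do not change. So \eqref{eq:inv} persists, contradicting minimality.

(b) Suppose $i$ is not full, and has parent $v$ and grandparent $j$. By (a) we can raise $k_{iv}$ and lower $k_{jv}$ by one. This raises $\chi(i)$ and lowers $\chi(j)$. A subtree $S$ in \eqref{eq:inv} that contains $i$ either contains $j$ or has top $v$. So \eqref{eq:inv} persists, contradicting the last criterion in our choice.

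(c) Such a block $i$ is full and has no saturated arc, so it has at least three arcs. Suppose a child $w$ is a leaf. Delete $w$ and lower $m_i$ by one. The specialization used for splitting shows that the rank falls by at least $c_i$. Lower the flow on the other child arcs of $i$ until the value has fallen by exactly $c_i$ in total. This is possible because the parent arc carries at most $c_i\le(m_i-1)c_i$. Then $\chi(i)$ is still zero, and we have a smaller deficient state.

(d) Suppose $i$ is private but not released. Replace its variables $z_a$ by $z+\tau\xi_a$, where one $\xi_a$ is zero and $z$ and the other $\xi_a$ are new variables. Let $\tau\to0$. All other subspaces tend to those of the network $K^+$ in which $i$ is also released. The subspace $L_i$ becomes a generic subspace through $z$, independent of the others. So the rows of $i$ become $c_i$ generic combinations of its rows in $K^+$, and \eqref{eq:generic} gives
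\[
|k|>\rho(K)\ge\min\{\rho(K^+),\ c_i+\rho(K-i)\}.
\]
Since $k(i)\le c_i$, either $K^+$ or a component of $K-i$ is deficient. Each satisfies \eqref{eq:inv}, contradicting our choice.

(e) All blocks below such a joint are deep, hence full. So $\chi(i)=|\phi(i)|-1\ge s-1$ if $i$ is released, and $\chi(i)=0$ otherwise. By (a) and \eqref{eq:inv}, these numbers sum to at most $d-2$. Now use (d).
\end{proof}

\subsubsection{Finding a short cycle}

We record how the variables enter $K$ in a subgraph $J$ of $I(H)$. Call a center \emph{relevant} if some node of $K$ is special for it. Let $J_0$ consist of $\phi(K)$ and the edges $ev$ with $v$ relevant and $e\in E_v$. This is a connected subgraph of $\phi(T)$. To obtain $J$, first add all edges of $I(H)$ at the hyperedges of $J_0$. Then, for each vertex of the form $w_e$ now present, add the path $w_e,e,v$ to its center. If $x\in K$ uses $z_a$, the representative of the class of $a$ is within distance $5$ of $\phi(x)$ in $J$. It is within distance $3$ if $x$ is not special.

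Next unfold $J$ into a tree $\widehat K\supseteq K$. Take the edges of $J$ outside $\phi(K)$ in order of distance from $\phi(K)$. Attach each as a new pendant arc at a preimage of its nearer end, choosing the preimage closest to $K$. Then $\phi$ extends to a map $\widehat K\to J$ that is bijective on edges. Every node of $\widehat K$ is within distance $5$ of $K$, and $|\widehat K|\le N:=d^{A_0R}$ for an absolute constant $A_0\ge1$. Root $\widehat K$ at the top of $K$. Call a node \emph{repeated} if another node has the same image.

\begin{lemma}\label{lem:repeated}
There are repeated nodes.
\end{lemma}
\begin{proof}
Otherwise $J$ is a tree containing a copy of $K$. For a vertex $a$ of $J$, let $J(a)$ consist of the vertices of its class in $J$ and their incident edges. It is connected by construction.

Let $v$ be relevant, $e\in E_v'$ and $a\in e\setminus\{v\}$. The subtree $J(a)\cap J_0$ contains $e$. It does not contain $ev$, which is the only edge of $J_0$ at $e$. So it is the single node $e$, and $z_a$ enters our subspaces only through the span of $e$. The spans of the $e\in E_v'$ are therefore generic subspaces through $z_v$, independent of all other data, and $y_v$ is generic in their intersection. We may equivalently choose $y_v$ as a new variable, and span each $e\in E_v'$ by $z_v$, $y_v$ and $|e|-2$ further new variables. Indeed, by \eqref{eq:stubs}, both descriptions give a generic point of the same irreducible variety.

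Every $L_x$ is now spanned by variables. The nodes carrying $y_v$ form the intersection of $K$ with a star, and those carrying $z_a$ form its intersection with $J(a)$. These are subtrees. Releasing a block merges subtrees that share that block. So Lemma~\ref{lem:label} applies and contradicts deficiency.
\end{proof}

\begin{lemma}\label{lem:private}
A block $i$ of $K$ of weight one is private if no special node of $K$ and no repeated node lies within distance $10$ of it.
\end{lemma}
\begin{proof}
Let $a\in\phi(i)$, and let $x\ne i$ be a node of $K$ that uses $z_a$. Some path of length at most $8$ in $J$ joins $\phi(i)$ to $\phi(x)$. As there are no repeated nodes nearby, it lifts to the path from $i$ to $x$ in $K$, which has no special node. In particular $\phi(x)$ is, or contains, a vertex $b$ of the class of $a$.

Suppose $b\ne a$, and let $v$ be the center of their class. Walk from $\phi(i)$ to $a$, then through hyperedges of $E_v$ to $b$, and then to $\phi(x)$ if this is not $b$ itself. This walk is non-backtracking and has length at most $6$. By the girth it is the image of our path, which therefore has a special node. This is a contradiction. So $b=a$, and the same argument shows that our path is $i,a$ or $i,a,x$.
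\end{proof}

A \emph{branch} consists of a node of depth two in $\widehat K$ and all its descendants. Its \emph{skeleton} is the smallest subtree containing its top and its repeated nodes.

\begin{lemma}\label{lem:skeleton}
There is an absolute constant $A\ge1$ such that, if a branch has $\beta\ge1$ repeated nodes and its skeleton has $\ell$ arcs, then
\[
\ell\le2h+A(h/R+\beta).
\]
\end{lemma}
\begin{proof}
Cut the skeleton at its repeated nodes and at its nodes with several children. This gives at most $2\beta$ descending paths. Call a block on such a path \emph{clear} if its distance is more than $10$ from both ends and more than $12$ from every special node of $K$. A clear block lies in $K$, because it has a descendant at distance more than $5$. No repeated node is within distance $10$ of it.

By \eqref{eq:gap}, two nodes that are each within $12$ of a special node have distance at most $26$ or at least $R-24$. So there are at least $\ell/2-O(\beta+\ell/R)$ clear blocks.

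We assign a private block to each clear block $x$. If $x$ has weight one, take $x$ itself. Otherwise Lemma~\ref{lem:min}(c) gives a grandchild in $K$, reached through a child outside the skeleton. It has no special node within distance $10$.

We continue to descend, keeping this last property, as long as the current block $x'$ has weight at least two. Take grandchildren of $x'$ under two different children. If both had a special node within distance $10$, these special nodes would lie under the respective children, at distance $11$ or $12$ from $x'$. Their mutual distance would be between $22$ and $24$, contrary to \eqref{eq:gap}. So the descent continues until it reaches a block of weight one. The subtree we entered has no repeated nodes, so this block is private by Lemma~\ref{lem:private}.

Distinct clear blocks receive distinct private blocks. All of them lie below one joint of depth one or two. Lemma~\ref{lem:min}(e) gives $\ell/2-O(\beta+\ell/R)\le h$, which implies the claim when $R_0$ is large.
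\end{proof}

\begin{proof}[Proof of main theorem]
Take $R_0\ge A$ and put
\[
t=24\ln N,\qquad \mu=A+3h/t,\qquad D=2+2h+A(h/R+t).
\]
Since $R\le t=O(R\ln d)$, we have $D+2\mu=2h+O(h/R+R\ln d)$. By the choice of $R$, a sufficiently large $C$ ensures
\begin{equation}\label{eq:g}
g>D+2\mu .
\end{equation}
Call a branch \emph{rich} if $\beta>t$. By Lemma~\ref{lem:skeleton}, a rich branch has $\ell\le\mu\beta$, and every repeated node outside the rich branches has depth at most $D$. Two nodes with the same image have distance at least $2g>2D$. So by Lemma~\ref{lem:repeated} there is a rich branch.

Call a node of a rich branch \emph{outer} if it has the same image as a node outside all rich branches. Consider two outer nodes of one branch. The corresponding outside nodes are joined by a path of length at most $2D$ that avoids this branch. Its image and the image of the path between the two outer nodes form a closed trail. Hence the outer nodes have pairwise distance at least $2g-2D>4\mu$. A walk around the skeleton has length $2\ell$, so the branch has at most $\max\{1,\ell/(2\mu)\}\le\beta/2$ outer nodes.

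Let $\Gamma\subseteq I(H)$ be the image of the skeletons of all rich branches. With sums taken over these branches, $\Gamma$ has $\sum\ell$ edges. Each of their repeated nodes that is not outer is identified with another one. Since $\beta>8$, the number of nodes of $\Gamma$ is at most
\[
\sum\Bigl(\ell+1-\frac\beta4\Bigr)\le\sum\Bigl(\ell-\frac\beta8\Bigr)\le\Bigl(1-\frac1{8\mu}\Bigr)\sum\ell .
\]
So $\Gamma$ has average degree at least $2+1/(4\mu)$. Theorem~\ref{thm:moore} gives $N\ge(1+1/(4\mu))^{g-1}$. Therefore
\[
g\le1+8\mu\ln N=1+h+At/3\le D,
\]
contradicting \eqref{eq:g}. This proves $\rho(H)=f(H)$. Statements (1)--(3) follow from the formula for $f(H)$, with $U$ replaced by its complement for (2).
\end{proof}

\subsection{Sharpness of the Girth Condition}

\begin{proposition}\label{prop:sharp}
Let $d\ge4$ and $2\le s<d$. There is a hypergraph $H$ of girth $2\lfloor h\rfloor$, with unit weights and hyperedges of size $1$ or at least $s$, such that
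\[
f(H)=\sum_ec_e=(d-1)|V|>\rho(H).
\]
It satisfies conditions (1) and (2) of the main theorem of \cite{STW}, and any $d$ pins of a generic framework on it are linearly independent.
\end{proposition}
\begin{proof}
Put $r=\lfloor h\rfloor$. Join two vertices $a,b$ by $2(d-1)$ internally disjoint paths of length $r$. On each path $v_0,\dots,v_r$, enlarge the edges $v_{j-1}v_j$ by new vertices to hyperedges $e_j$ of size at least $s$, so that $\sum_j(|e_j|-1)=d-2$. Give each new vertex a singleton hyperedge. The girth is $2r$.

\emph{The count.} Saturate the singletons. Direct half of the paths from $a$ and half from $b$, and put $\sigma_j=\sum_{l\le j}(|e_l|-1)$. Let $e_j$ send $1+\sigma_{j-1}$ units to $v_{j-1}$ and $d-2-\sigma_j$ units to $v_j$. Every node is then full.

Regard this flow as a bipartite multigraph. By K\H{o}nig's theorem it has a proper edge coloring with $d-1$ colors. The color classes form a decomposition into $d-1$ maps in the sense of \cite{STW}, in which the $c_e$ copies of $e$ lie in different maps. For a compatible labeling, give a copy in map $j\ge|e|$ the row numbered $j-|e|+1$, and give the other copies the remaining rows. This verifies their conditions (1) and (2a). Condition (2b) is vacuous for unit weights.

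\emph{General position.} Take a set of at most $d$ hyperedges. If it includes three entire paths, it covers at least $3(d-3)+2\ge d$ vertices. Otherwise its non-singleton members come from a graph with at most one cycle, so they have distinct representatives among the path vertices. By Hall's theorem, any $d$ hyperedges therefore have distinct representatives. Specializing their pins to the vectors of these representatives shows that the pins are generically independent.

\emph{A flex.} Put $u_a=p_b$. Moving along each path from $a$, give each inner vertex the multiple of $p_b$ that makes $\sum_v\theta_{ev}u_v=0$ on the preceding hyperedge. Put $u=0$ at $b$ and at the new vertices. The last hyperedge of each path contains $b$, so $Mu=0$. Since $p_b\notin\langle p_a\rangle$, $H$ is not rigid.
\end{proof}

For $d=4$ and $s=2$, this example is the graph $K_{2,6}$. Together with Theorem~\ref{thm:main}, the proposition shows that the least girth guaranteeing $\rho=f$ is $(2+o(1))\,d/(s-1)$ as $d\to\infty$ with $s=o(d/\ln d)$.

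\section{Application: Dictionary Learning}\label{sec:app}

In \emph{fitted dictionary learning} \cite{STW}, the support of every data vector is known. For a generic dictionary and generic coefficients, the nearby dictionaries that fit the data form, up to scaling, a family of dimension $(d-1)|V|-\rho(H)$. The main theorem estimates this dimension for any support pattern.

\begin{corollary}[Arbitrary supports]
Let every hyperedge of $H$ have size $1$ or at least $s$. If deleting $E_0\subseteq E$ leaves girth at least $g_0$, then
\[
f(H)-\sum_{e\in E_0}m_ec_e\le\rho(H)\le f(H).
\]
\end{corollary}
\begin{proof}
Deleting $E_0$ does not raise $\rho$, and it lowers $f$ by at most the displayed sum.
\end{proof}

For example, fix $d$ and $s$, and draw $O(n)$ supports of size $s$ independently and uniformly from $n$ dictionary vectors. The expected number of cycles of each fixed length is bounded. So the expected error $f(H)-\rho(H)$ stays bounded as $n\to\infty$.

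\begin{corollary}[Global uniqueness]
Let $H$ be as in Theorem~\ref{thm:main}. If the inequalities in (1) still hold after any one $m_e$ is lowered by one, then every generic framework on $H$ is globally rigid.
\end{corollary}
\begin{proof}
We follow \cite{Connelly}. For any realization $p'$, choose $\theta'$ with $F(p',\theta')=F(p,\theta)$. This is a generic point of the Zariski closure of the image of $F$. The tangent space there equals the image of $dF(p,\theta)$ and contains that of $dF(p',\theta')$.

A row dependency of $M$ is a tuple of functionals $\omega_{e,l}$ on $\R^d$ that annihilates the first image. It then annihilates the second, so $\omega_{e,l}(p_v')=0$ for $v\in e$. By Theorem~\ref{thm:main}, the rows of each pin are spanned by the other rows. Hence $\omega_{e,l}$ can be any functional vanishing on $\langle p(e)\rangle$. It follows that $p_v'\in\bigcap_{e\ni v}\langle p(e)\rangle$. This intersection is $\langle p_v\rangle$, because $M$ is injective.
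\end{proof}

\section{Open Questions}

We have not optimized $C$, and our bounds do not match when $s$ is of order $d/\ln d$ or larger.

\begin{question}
Does girth greater than $2\lfloor h\rfloor$ always imply $\rho(H)=f(H)$?
\end{question}

For hyperedges of very different sizes, the smallest size may be a poor measure.

\begin{question}
Is there an absolute constant $C'$ such that $\rho(H)=f(H)$ whenever the hyperedges of every cycle cover at least $C'd$ vertices?
\end{question}

\section{Conclusion}

Counting alone does not decide the rigidity of pinned subspace-incidence systems, even with pins in general position. Once short cycles are excluded, a maximum flow gives the exact rank, for all hyperedge sizes and weights. For $s=o(d/\ln d)$, the girth needed is asymptotically $2d/(s-1)$.

\end{document}
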